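# APPROXIMATE DIAGONALIZATION OF SPARSE SYMMETRIC MATRICES IN $\tilde O(N^{2.271})$ BIT OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized block method that computes all eigenvalues and eigenvectors of a real symmetric matrix of order $N$ with $O(N)$ nonzero entries. The relative residual and the loss of orthogonality are at most $\epsilon$, and the cost is $N^{2+(\omega-2)/(\omega-1)}\,\mathrm{polylog}(N/\epsilon)$ bit operations, where $\omega\in(2,3]$ is any admissible exponent for matrix multiplication. This exponent is smaller than $\omega$. It equals $5/2$ with classical multiplication and is below $2.271$ with fast multiplication. Nothing is assumed about the eigenvalue gaps or the sparsity pattern. The method extends to self-adjoint problems $Au=\lambda Bu$ for which products with $A$, $B$ and $B^{-1}$ are cheap. It also gives the $p$ lowest eigenpairs alone, at a gap-dependent cost, when a point in a gap above $\lambda_p$ is known.

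**Key words.** Sparse eigenvalue problem, block Krylov method, multiple eigenvalues, bit complexity.

**AMS subject classifications.** 65F15, 65F50, 68W20.

## 1. Introduction.

Electronic structure calculations lead to eigenvalue problems
$$Au=\lambda Bu$$
with sparse matrices of order $N$, of which the $p$ lowest eigenpairs are wanted. At fixed resolution, $p$ and $N$ both grow in proportion to the number of atoms. Applying $A$ to $p$ vectors then has quadratic cost, whereas orthogonalization and the Rayleigh-Ritz procedure have cubic cost. Treating the eigenvectors one at a time is difficult because eigenvalues may be multiple or very close.

Fattebert [10] observed that, in a block Rayleigh Quotient Iteration, each correction need only be constrained against a group of neighboring Ritz vectors. He proved local quadratic convergence, allowing multiple eigenvalues below a gap $\lambda_p<\lambda_{p+1}$. His iteration still contains a full Rayleigh-Ritz step. This leaves a basic question open: with an arbitrary spectrum, is a sparse problem cheaper to diagonalize than a dense one?

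A dense matrix can be diagonalized in $\tilde O(N^\omega)$ bit operations [2, 19]. We know of no earlier bound with a smaller exponent for general sparse symmetric matrices at accuracy $N^{-c}$, with $c$ an arbitrary constant, even if only the $N$ eigenvalues are requested. The Lanczos recurrence [17] is quadratic in exact arithmetic, but reorthogonalization or long words restore the cubic cost. Filter diagonalization [20] depends on the distribution of the eigenvalues, and fast divide-and-conquer methods [16] require off-diagonal blocks of low rank. For a *single linear system*, Peng and Vempala [18] went below the exponent $\omega$, building on the exact block Krylov methods of [9]. Nie [15] lowered their exponent to $2+(\omega-2)/(\omega-1)$.

In this article we reach Nie's exponent for the *complete eigendecomposition*, with every eigenvector written out. More generally, let $\nu$ be the cost of a product with $A$, $B$ or $B^{-1}$, and let $\Delta$ be the relative size of a known gap above $\lambda_p$, with $\Delta=1$ if $p=N$. Under Assumption 1.1 below, we compute the $p$ lowest eigenpairs in
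$$\tilde O\big(p\tau+p^2\tau^{(\omega-2)/(\omega-1)}\big),\qquad \tau=\nu/\Delta,\tag{1.1}$$
bit operations. For $\nu=O(N)$, fixed $\Delta$ and classical multiplication, this is $\tilde O(Np+p^2\sqrt N)$, against $Np^2$ for one Rayleigh-Ritz step.

As in [10], the eigenvectors are handled in small groups. Here the groups are random, and each is stored as a single vector, a combination of its members. All groups are formed together by calculating with functions of $B^{-1}A$ in a compressed form. Each group is then resolved by sparse products.

Several ingredients are borrowed. The balance between Krylov depth and word length comes from [18], and sparse starting blocks were analyzed by anti-concentration in [15, 18]. We prove the spanning version needed here. Separating eigenvalues by a random diagonal matrix rests on Minami's estimate [7] and has been used algorithmically before, for instance in [12]. Our structured solver is of the type introduced in [3, 14], in the form of [6]. Identity (3.4) is the classical Loewner matrix identity (see [13]). Random splitting is familiar from polynomial factorization [5] and sparse Fourier transforms [11].

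Section 2 describes the algorithm. Section 3 constructs the compressed representation. Section 4 analyzes the groups and proves the complexity theorem. Section 5 contains concluding remarks, and technical lemmas are collected in the appendices.

**Notations and general assumptions.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Let $0<\epsilon<1/2$, $\kappa\ge2$, $\nu\ge N$, $1\le p\le N$ and $0<\Delta\le1$ be given. Put
$$\ell=\lceil\log_2(N\kappa/(\epsilon\Delta))\rceil,\qquad \delta=\epsilon/(6N).$$
The symbol $\tilde O$ hides fixed powers of $\ell$ and of the logarithm of the word length. An arithmetic operation on $b$ binary digits costs $\tilde O(b)$ bit operations. We call $\omega\in(2,3]$ admissible if integer matrices of order $n$ with $b$-digit entries can be multiplied in $\tilde O(n^\omega b)$ bit operations. The values $3$ and $2.3714$ are admissible [1].

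ASSUMPTION 1.1. *The real matrices $A$ and $B$ have the following properties.*

*(i) $\|A\|,\|B\|,\|B^{-1}\|\le\kappa$. Either $B^{-1}A$ is symmetric, and we set $G=I$, or $A$ is symmetric and $B$ is symmetric positive definite, and we set $G=B$.*

*(ii) The eigenvalues $\lambda_1\le\dots\le\lambda_N$ lie in $[-1/2,1/2]$. If $p<N$, then $\lambda_p\le-\Delta$ and $\lambda_{p+1}\ge\Delta$. If $p=N$, then $\Delta=1$.*

*(iii) For every $b\ge\ell$, each of $A$, $B$, $B^{-1}$ can be applied to a vector of norm at most $1$, with error at most $2^{-b}$, in $\tilde O(\nu b)$ bit operations.*

The first case in (i) is the setting of [10]. For $p=N$, (ii) is only a scaling. For $p<N$, it also requires a shift to a known point in the gap.

We write $W^\dagger=W^*G$ for a matrix $W$ with $N$ rows, and $\|v\|_G=(v^\dagger v)^{1/2}$. Random real numbers are read to as many digits as needed.

The algorithm has an integer parameter $m$ with $1\le m\le\sqrt p$. A number, or the norm of a matrix, is *tame* if it is at most $2^{\tilde O(m)}$. A quantity is *computed accurately with work $w$* if, for any prescribed $b=\tilde O(m)$, it is obtained within $2^{-b}$ in $\tilde O(wm)$ bit operations. We shall often use the following rule. Consider a chain of $\tilde O(1)$ steps with a common tame Lipschitz constant, or of $\tilde O(m)$ steps with constants $2^{O(\ell)}$. Such a chain amplifies errors by a tame factor, so $\tilde O(m)$ guard digits suffice for it.

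## 2. The method.

### 2.1. The algorithm.

Let $D$ be diagonal, with independent entries uniform in $[0,1]$, and let
$$S=B^{-1}A+\gamma G^{-1}D,\qquad \gamma=\epsilon\Delta/(4\kappa^2).\tag{2.1}$$
The matrix $GS$ is symmetric. The eigenvalues $\theta_1\le\dots\le\theta_N$ of $S$ satisfy $|\theta_j-\lambda_j|\le\gamma\kappa$, and hence lie in $[-3/4,3/4]$. Let $u_1,\dots,u_N$ be corresponding $G$-orthonormal eigenvectors and let $\Pi=\sum_{j\le p}u_ju_j^\dagger$.

Let $X$ be a sparse $N\times s$ matrix with $s=O(p/m)$, specified in §3.2. With $\mathrm i^2=-1$, define
$$\varphi(t)=\prod_{k=1}^m(t-\mathrm ik),\qquad \varphi_k(t)=\frac{\varphi(t)}{t-\mathrm ik},$$
$$\hat X=\varphi(S)\Pi X,\qquad K=\big(\varphi_1(S)\Pi X,\dots,\varphi_m(S)\Pi X\big).$$
The blocks of $K$ are the shifted inverse iterates $(S-\mathrm ik)^{-1}\hat X$, but they are polynomials in $S$ applied to $\Pi X$. For a real polynomial $F$ in $S$, we set
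$$C_F=K^\dagger F\hat X,\qquad H_F=K^\dagger FK.$$
We shall see that the $ms\times s$ matrix $C_F$ determines $H_F$, and we shall construct a matrix $Z$ such that $KZK^\dagger=\Pi$. The matrices $K$, $H_F$ and $Z$ are applied without being formed.

ALGORITHM 2.1.

1. *Draw $D$ and $X$. Compute $C_I$ and $C_S$.*
2. *Let $h=\lceil\log_2(p/m)\rceil$. Draw polynomials $P_1,\dots,P_h$ as in §4.1, and compute $C_{\Sigma_l}$ for $\Sigma_l=\operatorname{sign}\cos P_l(S)$, $l=1,\dots,h$.*
3. *Draw $x$ uniformly in $[-1,1]^N$ and set $W_0=K^\dagger x$. For $l=1,\dots,h$, double the number of columns by*
$$W_l=\tfrac12\big(W_{l-1}+H_{\Sigma_l}ZW_{l-1},\ \ W_{l-1}-H_{\Sigma_l}ZW_{l-1}\big).$$
4. *Compute $Y=KZW_h$.*
5. *Extract from each column of $Y$ the eigenpairs that it contains, as in §4.2. Sort the results by eigenvalue.*

All random choices are independent. Step 3 applies the same operator to every column at a given level. For this reason the whole algorithm needs only $\tilde O(1)$ block applications of $Z$.

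### 2.2. Example.

Let $B=I$ and let $A$ be a scaled finite difference Hamiltonian with a stencil of fixed size, in any fixed dimension and with any potential. Then $\nu=O(N)$. For $p=N$, the parameters and costs are as follows, with rounded exponents and logarithms omitted.

| Multiplication | Depth $m$ and word length | Dense method | Algorithm 2.1 |
|---|---|---|---|
| classical | $N^{0.5}$ | $N^3$ | $N^{2.5}$ |
| Strassen | $N^{0.447}$ | $N^{2.808}$ | $N^{2.447}$ |
| [1] | $N^{0.271}$ | $N^{2.372}$ | $N^{2.271}$ |

The grid plays no role in these bounds. By Lemma A.5, they also hold with a sparse, well-conditioned mass matrix $B$.

## 3. Some properties of the block Krylov matrix.

### 3.1. Separation of the eigenvalues.

We use Minami's estimate in the form of [7, Corollary 2.4]. If $M$ is a fixed real symmetric matrix of order $N$ and $\mathcal I$ is an interval, then $M+\gamma D$ has at least two eigenvalues in $\mathcal I$ with probability at most $\frac12(N|\mathcal I|/\gamma)^2$.

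LEMMA 3.1. *Let $g=\delta\gamma^2/(6\kappa^2N^2)$. With probability at least $1-\delta$, we have $\theta_{j+1}-\theta_j\ge g$ for all $j$.*

*Proof.* Two eigenvalues at distance less than $g$ lie in $[t-g,t+g]$ for some $t\in g\mathbb Z\cap[-1,1]$. On the span of their eigenvectors, $\|G(S-t)v\|\le\kappa g\|v\|$. The symmetric matrix $GB^{-1}A-tG+\gamma D$ therefore has two eigenvalues in $[-\kappa g,\kappa g]$. There are at most $3/g$ values of $t$, so the probability is at most $(3/g)\cdot2(N\kappa g/\gamma)^2=\delta$. □

From now on $D$ is fixed and this separation holds. Note that $\log(1/g)=O(\ell)$.

### 3.2. A sparse starting block.

Write $\mathcal K_n(X)=(X,SX,\dots,S^{n-1}X)$, and let $L=\lceil24N\ln(N/\delta)\rceil$. For $1\le r\le p$, set
$$n(r)=\min(m,\lceil r/4\rceil),\qquad s(r)=\lceil2r/n(r)\rceil.$$
A *random block of type $r$* is an $N\times s(r)$ matrix
$$\sum_{l=1}^Lt_l\,e_{a_l}e_{i_l}^T,\tag{3.1}$$
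where the row indices $a_l$, the column indices $i_l$ and the numbers $t_l\in[-1,1]$ are independent and uniform.

Let $r_1=p$ and $r_{j+1}=\lfloor7r_j/8\rfloor$. Let $j_*=O(\log 2p)$ be the last index with $r_j>0$. We take $X=(X_1,\dots,X_{j_*})$, with independent random blocks $X_j$ of type $r_j$. Then $X$ has $\tilde O(N)$ nonzero entries, and its number of columns satisfies
$$2p/m\le s\le16p/m+8j_*=O(p/m).$$

Define
$$\Gamma=N\kappa L,\qquad \mu=\frac{(g/4)^m}{\kappa\sqrt N},\qquad \eta=\Big(\frac{\mu\delta}{6L\Gamma}\Big)^8.$$
The number $1/\eta$ is tame. Since $\|S^k\|\le\kappa$ for all $k$, we have $\|\mathcal K_m(X_j)\|\le\Gamma$.

LEMMA 3.2. *Let $V$ be a fixed real $N\times r$ matrix with orthonormal columns, and let $X'$ be a random block of type $r$. With probability at least $1-2\delta$, the matrix $V^T\mathcal K_{n(r)}(X')$ has at least $r/8$ singular values greater than or equal to $\eta$.*

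*Proof.* Write $n=n(r)$ and $s'=s(r)$. For a matrix $M$ with $r$ rows, put
$$\Phi(M)=\det(I+\eta^{-2}MM^T)^{1/2}.$$
We reveal the positions $(a_l,i_l)$ one at a time. Let $\Psi_l$ be the maximum of $\Phi(V^T\mathcal K_n(\cdot))$ over the sums of the first $l$ terms of (3.1), as $(t_1,\dots,t_l)$ ranges over $[-1,1]^l$. Then $\Psi_0=1$ and $\Psi_l$ is nondecreasing. We claim that, conditionally on the first $l$ positions,
$$\Psi_l<\eta^{-r/4}\quad\Longrightarrow\quad \Pr\big(\Psi_{l+1}\ge\eta^{-1/4}\Psi_l\big)\ge\frac r{12N}.\tag{3.2}$$

Let $M$ be an $r\times ns'$ matrix attaining $\Psi_l<\eta^{-r/4}$. A singular value above $\eta^{1/2}$ contributes a factor greater than $\eta^{-1/2}$ to $\Phi(M)$. Hence at least $r/2$ singular values are at most $\eta^{1/2}$. Let the columns of $V'$ be the corresponding left singular vectors.

The orthogonal projector onto $\operatorname{Ker}M$ has trace at least $ns'-r\ge ns'/2$. At least one third of its diagonal entries are therefore at least $1/4$. Index the columns of $M$ by $(k,i)$, where $k$ is the power of $S$ and $i$ is the column of $X'$. By normalizing a column of the projector, we find, for at least $s'/3$ values of $i$, a unit vector $c\in\operatorname{Ker}M$ such that
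$$q(t)=\sum_{k<n}c_{k,i}t^k$$
has a coefficient of modulus at least $1/2$.

Fix such $i$ and $c$. By Lemma A.1, $|q(\theta_j)|\ge(g/4)^m$ for all but at most $n-1<r/4$ indices $j$. The eigenvector matrix of $S$ has condition number at most $\kappa$. Thus $q(S)^T$ is bounded below by $\mu\sqrt N$ on a subspace of codimension less than $r/4$. It follows that $q(S)^TVV'$ has at least $r/4$ singular values of size at least $\mu\sqrt N$.

This matrix must then have at least $r/4$ rows of norm at least $\mu$. Otherwise, setting those rows to zero would be a modification of rank less than $r/4$ leaving a matrix of norm less than $\mu\sqrt N$.

Let $a$ be the index of such a row, and let $M'=V^T\mathcal K_n(e_ae_i^T)$. Then $M'c=V^Tq(S)e_a$, so
$$\|(\eta^2I+MM^T)^{-1/2}M'c\|\ge\mu/\sqrt{2\eta}.$$
If $(a_{l+1},i_{l+1})=(a,i)$, Lemma A.3 gives
$$\Psi_{l+1}\ge\frac{\mu}{r\sqrt{2\eta}}\Psi_l\ge\eta^{-1/4}\Psi_l.$$
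These pairs $(a,i)$ form a fraction at least $\frac13\cdot\frac r{4N}$ of all pairs. This proves (3.2).

Now divide the draws into $r$ batches, each of length at least $12(N/r)\ln(N/\delta)$. By (3.2), a batch neither reaches the threshold $\eta^{-r/4}$ nor gains a factor $\eta^{-1/4}$ with probability at most $\delta/N$. Hence $\Psi_L\ge\eta^{-r/4}$ with probability at least $1-\delta$.

For fixed positions, $\Phi^2$ is a polynomial of degree at most $2r$ in $t_1,\dots,t_L$. By Lemma A.2, except with a further probability $\delta$, the actual values $t_l$ give
$$\Phi\ge(\delta/4L)^r\eta^{-r/4}.$$
If exactly $k$ singular values are at least $\eta$, we also have $\Phi\le(\sqrt2\,\Gamma)^r\eta^{-k}$. Since $\delta/(4\sqrt2L\Gamma)\ge\eta^{1/8}$, we obtain $k\ge r/8$. □

PROPOSITION 3.3. *With probability at least $1-2p\delta$, the matrix $K$ has rank $p$, and $\|K\|$ and $1/\sigma_p(K)$ are tame.*

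*Proof.* Let $K_j=\mathcal K_{n(r_j)}(X_j)$ and $K'=\mathcal K_m(X)$. Let $V_1$ be an orthonormal basis of the range of $\Pi^T$. Given $V_j$, obtain $V_{j+1}$ by multiplying $V_j$ by the left singular vectors of $V_j^TK_j$ that belong to its $r_{j+1}$ smallest singular values. The matrix $V_j$ is independent of $X_j$, and $r_j-r_{j+1}=\lceil r_j/8\rceil$. By Lemma 3.2, the discarded singular values are at least $\eta$ for every $j$, except with probability $2j_*\delta\le2p\delta$.

Decompose a vector $y$ in the range of $V_1$ as $\sum_jy_j$, with $y_j$ in the range of $V_j$ and orthogonal to that of $V_{j+1}$. The orthogonality of singular vectors gives $\|K_j^T\sum_{k\ge j}y_k\|\ge\eta\|y_j\|$. Since $K_j$ consists of columns of $K'$,
$$\eta\|y_j\|\le\|K'^Ty\|+\Gamma\sum_{k<j}\|y_k\|.$$
By induction, $\|y\|\le(1+\Gamma/\eta)^{j_*}\|K'^Ty\|$. As $V_1^T\Pi=V_1^T$, this shows that $1/\sigma_p(\Pi K')$ is tame.

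For $j<m$, Lagrange interpolation gives $t^j=\sum_k(\mathrm ik)^j\varphi_k(t)/\varphi_k(\mathrm ik)$, and $|\varphi_k(\mathrm ik)|\ge1$. Thus $\Pi K'$ is the product of $K$ with a matrix of norm at most $m^m$, and $1/\sigma_p(K)$ is tame. The upper bounds on the rank and the norm follow from the definition of $K$. □

We assume from now on that the conclusion of Proposition 3.3 holds.

### 3.3. Calculating with functions of $S$.

Let $\Omega=\operatorname{diag}(1,\dots,m)\otimes I_s$, and let $E=(I_s,\dots,I_s)$ have $m$ blocks. Given a Hermitian matrix $J$ of order $2s$ with $\|J\|\le2$, we say that the $ms\times2s$ matrix $R$ *generates* $H$ if
$$\Omega H+H\Omega=RJR^*,\qquad\text{that is,}\qquad H_{jk}=\frac{R_jJR_k^*}{j+k}.\tag{3.3}$$
Indices refer here to blocks of $s$ rows or columns.

LEMMA 3.4. *Let $R$ generate $H$, and let $V$ have $O(s)$ columns. If $R$ and $V$ are tame, then $HV$ is computed accurately with work $ms^\omega+m^2s^2$. If in addition $H$ is positive definite and $H^{-1}$ is tame, the same holds for $H^{-1}V$.*

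The proof is given in Appendix B.

Let $\mathcal H=[1/(j+k)]_{j,k=1}^m\otimes I_s$. This matrix is positive definite and satisfies $\Omega\mathcal H+\mathcal H\Omega=E^TE$. By Cauchy's formula, the nonzero entries of its inverse are quotients of products of $O(m)$ integers of modulus between $1$ and $2m$. Hence $\mathcal H^{-1}$ is tame. Define
$$\tilde H=\mathcal H^{-1/2}H_I\mathcal H^{-1/2},\qquad Z=\mathcal H^{-1/2}\tilde H^+\mathcal H^{-1/2},$$
where $\tilde H^+$ is the pseudo-inverse.

PROPOSITION 3.5. *The matrix $Z$ is tame and $KZK^\dagger=\Pi$. For real polynomials $F,F'$ in $S$ and any vector $v$,*
$$\Omega H_F+H_F\Omega=\mathrm i\,(C_FE-E^TC_F^*),\tag{3.4}$$
$$K^\dagger Fv=H_FZK^\dagger v,\qquad C_{FF'}=H_FZC_{F'}.\tag{3.5}$$

*Proof.* We have $\tilde H=\tilde K^*\tilde K$ with $\tilde K=G^{1/2}K\mathcal H^{-1/2}$. By Proposition 3.3, $\tilde H^+$ is tame, and so is $Z$. The matrix $\tilde K\tilde H^+\tilde K^*$ is the orthogonal projector onto the range of $G^{1/2}\Pi$, namely $G^{1/2}\Pi G^{-1/2}$. This gives $KZK^\dagger=\Pi$.

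Since $\Pi$ commutes with $F$ and $K^\dagger\Pi=K^\dagger$, (3.5) follows. Finally, $SK=\mathrm iK\Omega+\hat XE$, so
$$\mathrm iH_F\Omega+C_FE=K^\dagger FSK=(SK)^\dagger FK=-\mathrm i\Omega H_F+E^TC_F^*.$$
This is (3.4). □

PROPOSITION 3.6. *Let $w=p\tau+ms^\omega$, and let $V$ be a tame matrix with $ms$ rows and at most $s$ columns. Then $C_I$, $C_S$, $K^\dagger x$, $KV$ and $ZV$ are computed accurately with work $w$. So is $H_FV$, if $C_F$ is given and tame.*

*Proof.* By Lemma A.4, applying $\Pi$ to $O(s)$ vectors takes work $O(sm\tau)=O(p\tau)$. The moments
$$X^TGS^j\Pi X,\qquad 0\le j\le2m,$$
then require $O(ms)=O(p)$ products with $S$, $G$ and the sparse matrix $X^T$. The blocks of $C_I$ and $C_S$ are linear combinations of these moments. Their coefficients are tame Gaussian integers, found in $O(m^3)$ operations, and forming the combinations takes $O(m^2s^2)$ operations. Both counts are $O(p^2)$. The vector $K^\dagger x$ is obtained in the same way from the vectors $X^TGS^j\Pi x$.

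For $KV=\Pi\sum_k\varphi_k(S)XV_k$, we expand the $\varphi_k$ in monomials, combine the blocks $V_k$, apply $X$, use Horner's rule, and apply $\Pi$. The counts are the same.

By (3.4), $(C_F,E^T)$ generates $H_F+\alpha\mathcal H$ for
$$J=\begin{pmatrix}0&\mathrm iI\\-\mathrm iI&\alpha I\end{pmatrix},\qquad 0\le\alpha\le1.$$
Taking $\alpha=0$ in Lemma 3.4 gives $H_FV$. For $\alpha>0$, let
$$Z_\alpha=(H_I+\alpha\mathcal H)^{-1}H_I(H_I+\alpha\mathcal H)^{-1}=\mathcal H^{-1/2}\tilde H(\tilde H+\alpha)^{-2}\mathcal H^{-1/2}.$$
Since $|t/(t+\alpha)^2-1/t|\le2\alpha/t^2$ for $t>0$,
$$\|Z-Z_\alpha\|\le2\alpha\|\mathcal H^{-1}\|\,\|\tilde H^+\|^2.$$
Any prescribed accuracy $2^{-b}$ with $b=\tilde O(m)$ is thus reached with $1/\alpha$ tame. Three applications of Lemma 3.4 give $Z_\alpha V$. □

Formula (3.5) therefore multiplies two functions of $S$ with work $w$, whatever their degrees.

## 4. Properties of the algorithm.

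### 4.1. Random groups.

Set
$$d=\lceil\log_2(4N/\delta)\rceil,\quad T=\lceil7d(4/g)^dN^2/\delta\rceil,\quad \zeta=\delta/(\kappa N^2),\quad \bar m=2m+d.$$
The polynomials $P_1,\dots,P_h$ have degree less than $d$ and independent coefficients uniform in $[0,T]$. Note that $\log T=O(\ell^2)$. The signs of $\cos P_1(\theta_j),\dots,\cos P_h(\theta_j)$ divide $\{1,\dots,p\}$ into $2^h\le2p/m\le s$ *groups*, some of which may be empty.

LEMMA 4.1. *With probability at least $1-3\delta$, every group has at most $\bar m$ elements, and*
$$|\cos P_l(\theta_j)|\ge\zeta,\qquad |u_j^\dagger x|\ge\zeta\qquad(1\le j\le N,\ 1\le l\le h).$$

*Proof.* Fix at most $d$ eigenvalues and consider the values of $P_l$ at these points, modulo $2\pi$. By Lemma A.1, any translation of these values on the torus is produced by translating the coefficients by a vector of $1$-norm at most $2\pi d(2/g)^d$. This changes the law of the coefficients by at most $\xi=2^{-d}\delta/N^2$ in total variation. Averaging over all translations of the torus shows that the law of the values is within $\xi$ of the uniform law.

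Consequently, $d$ given indices all belong to a given group with probability at most $(2^{-d}+\xi)^h\le2\cdot2^{-dh}$. Counting subsets of size $d$, we see that a given group has at least $\bar m$ elements with probability at most
$$2\cdot2^{-dh}\binom pd\Big/\binom{\bar m}d\le2\Big(\frac{p2^{-h}}{2m}\Big)^d\le2^{1-d}.$$
The sum over at most $2N$ groups is at most $\delta$.

Next, $|\cos P_l(\theta_j)|<\zeta$ has probability at most $\zeta+\xi$, and $Nh(\zeta+\xi)\le\delta$.

Finally, $Gu_j$ has an entry of modulus at least $(\kappa N)^{-1/2}$. Conditioning on the other entries of $x$ gives $\Pr(|u_j^\dagger x|<\zeta)\le\zeta\sqrt{\kappa N}\le\delta/N$. □

We assume from now on that these conclusions hold.

PROPOSITION 4.2. *The columns of $Y$ are the vectors*
$$y_{\mathcal G}=\sum_{j\in\mathcal G}(u_j^\dagger x)u_j,\tag{4.1}$$
*one for each group $\mathcal G$. They are all computed accurately with total work $w$.*

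*Proof.* By (3.5), the columns of $W_h$ are $K^\dagger\prod_l\frac12(I\pm\Sigma_l)x$. Multiplication by $KZ$ gives (4.1).

We next approximate $\operatorname{sign}\cos P_l$ on the spectrum using $\tilde O(1)$ additions and multiplications. On $[-1,1]$ we have $|P_l|\le dT$. Choose an integer $a=O(\ell^2)$ with $2^a\ge(dT)^2/\zeta$. Start from
$$c=1-P_l^2/2^{2a+1},$$
which lies in $[-1,1]$ and is within $(dT)^4/(24\cdot16^a)$ of $\cos(P_l/2^a)$. Apply the map $c\mapsto2c^2-1$ exactly $a$ times. This map preserves $[-1,1]$ and has Lipschitz constant $4$ there, so the result is within $\zeta/2$ of $\cos P_l$. At every eigenvalue it has the correct sign and modulus in $[\zeta/2,1]$.

Now apply the Newton-Schulz map $c\mapsto c(3-c^2)/2$. It preserves the sign and the interval $[-1,1]$. It multiplies $|c|$ by at least $11/8$ while $|c|\le1/2$, and it replaces $1-c^2$ by at most $(1-c^2)^2$. After $O(\ell+\log b)$ steps the error is at most $2^{-b}$.

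We carry out this scalar program on the matrices $C_F$, starting from $C_I$ and $C_S$. Linear combinations are immediate, and products are given by (3.4) and (3.5). All exact intermediate matrices are tame. The two formulas define a real bilinear map of tame norm on arbitrary pairs of $ms\times s$ matrices, so they also apply to perturbed data. Steps 2 to 4 thus form a chain of $\tilde O(1)$ steps with a common tame Lipschitz constant. By Proposition 3.6, each step takes work $w$. □

### 4.2. Resolving a group.

PROPOSITION 4.3. *Given $y_{\mathcal G}$, the size of $\mathcal G$ is determined, and the pairs $(\theta_j,\pm u_j)$, $j\in\mathcal G$, are computed accurately, with work $m\nu$.*

*Proof.* Write $y=y_{\mathcal G}$ and $n=|\mathcal G|\le\bar m$. Either $n=0$ and $y=0$, or $\|y\|_G\ge\zeta$, so an empty group can be recognized.

Otherwise run the Lanczos recurrence from $v_{-1}=0$ and $v_0=y/\|y\|_G$:
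$$\beta_kv_k=Sv_{k-1}-(v_{k-1}^\dagger Sv_{k-1})v_{k-1}-(v_{k-2}^\dagger Sv_{k-1})v_{k-2},$$
with $\beta_k\ge0$ and $\|v_k\|_G=1$. In exact arithmetic $\beta_k\le1$ and $\beta_n=0$. For $k<n$, there is a monic polynomial $\chi_k$ of degree $k$ such that
$$\beta_1\cdots\beta_k=\frac{\|\chi_k(S)y\|_G}{\|y\|_G}\ge\vartheta:=\frac{\zeta(g/4)^{\bar m}}{\sqrt{\kappa N}}.$$
The inequality follows from Lemma A.1, applied to $k+1$ eigenvalues of the group. In particular, $\beta_k\ge\vartheta$ for $k<n$.

Step $k$ amplifies errors in the $G$-norm by at most $c/\beta_k$, where $c$ is an absolute constant. The product of these factors is at most $c^{\bar m}/\vartheta$, which is tame. With $\tilde O(m)$ guard digits, the test $\beta_k<\vartheta/2$ therefore identifies $n$, and the Lanczos tridiagonal matrix is obtained accurately.

The eigenvalues of the exact tridiagonal matrix are the $\theta_j$, $j\in\mathcal G$. Sturm bisection, which is backward stable [21, Chapter 5], finds them to $b$ digits in $O(n^2b)$ operations on $O(b+\ell)$ digits. This is work $m^3\le m\nu$.

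For the eigenvectors we use
$$\prod_{k\in\mathcal G,\ k\ne j}(S-\theta_k)\,y=(u_j^\dagger x)\prod_{k\in\mathcal G,\ k\ne j}(\theta_j-\theta_k)\;u_j.\tag{4.2}$$
Divide $\mathcal G$ into two halves. Pass to each half the vector obtained by applying to $y$ the factors of the other half, and continue recursively. This produces all the vectors (4.2) with $O(n\log 2n)$ products with $S$. Each branch contains $n-1$ factors of $G$-norm at most $2$, and each result has $G$-norm at least $\zeta g^{\bar m}$. The products and the final normalization thus amplify all errors, including those in $y$ and the $\theta_k$, by a tame factor. □

No orthogonalization between groups is required. Each computed vector is close to an exact eigenvector of the same $G$-self-adjoint matrix $S$.

### 4.3. A complexity theorem.

THEOREM 4.4. *Let Assumption 1.1 hold, let $\omega\in(2,3]$ be admissible, and let $\tau=\nu/\Delta$. With probability at least $1-\epsilon$, Algorithm 2.1 returns a real $N\times p$ matrix $U$ and a diagonal matrix $\Lambda$ such that*
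$$\|AU-BU\Lambda\|\le\epsilon,\qquad \|U^TGU-I\|\le\epsilon,\qquad |\Lambda_{jj}-\lambda_j|\le\epsilon\quad(1\le j\le p).\tag{4.3}$$
*For $m=\max(1,\lfloor p\,\tau^{-1/(\omega-1)}\rfloor)$, it uses*
$$\tilde O\big(p\tau+p^2\tau^{(\omega-2)/(\omega-1)}\big)$$
*bit operations.*

*Proof.* Since $\tau\ge p$ and $\omega\le3$, we have $m\le\sqrt p$. The conclusions of Lemma 3.1, Proposition 3.3 and Lemma 4.1 hold together except with probability $(2p+4)\delta\le\epsilon$. In all cases we stop the computation when the stated budget is exhausted.

For the exact pairs $(\theta_j,u_j)$, $j\le p$, equation (2.1) bounds the residual in (4.3) by $\gamma\kappa^{3/2}\le\epsilon/4$. The eigenvalue errors are at most $\gamma\kappa\le\epsilon/4$, and the vectors are $G$-orthonormal. It therefore suffices to compute these pairs to $O(\ell)$ digits, which Propositions 4.2 and 4.3 do.

The precisions are chosen backwards. Step 5 fixes the accuracy required of $Y$. This fixes the number of Newton-Schulz steps and the accuracy of Steps 2 to 4. That accuracy in turn fixes $\alpha$ in Proposition 3.6 and the accuracy of $C_I$ and $C_S$. Every word length is $\tilde O(m)$.

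There are at most $2p/m$ groups, so the total work is $O(w+p\nu)=O(w)$. As $s=O(p/m)$, the number of bit operations is
$$\tilde O\big(p\tau m+p^\omega m^{2-\omega}\big).$$
If $\tau\le p^{\omega-1}$, both terms are $O(p^2\tau^{(\omega-2)/(\omega-1)})$. Otherwise $m=1$ and both are at most $p\tau$. □

COROLLARY 4.5. *Let $A$ be a real matrix of order $N$ with $\|A\|\le1/2$ and $\tilde O(N)$ nonzero entries. The following can be computed, with probability at least $1-\epsilon$, in $\tilde O(N^{2+(\omega-2)/(\omega-1)})$ bit operations:*

*(i) a complete eigendecomposition satisfying (4.3) with $B=G=I$, if $A$ is symmetric;*

*(ii) all singular values of $A$, within $\epsilon$.*

*The cost is $\tilde O(N^{5/2})$ with classical matrix multiplication and $\tilde O(N^{2.271})$ with that of [1].*

*Proof.* Apply Theorem 4.4 to the whole spectrum of $A$ for (i), and to that of $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ for (ii). □

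## 5. Concluding remarks.

For $p=N$, the bound (1.1) improves on $N^\omega$ by a power of $N$ whenever $\nu\le N^{\omega-1-c}$ with $c>0$ fixed. Only Assumption 1.1(iii) is used, so the matrices themselves may be dense if they can be applied quickly. Multiple eigenvalues cost nothing extra. For them, (4.3) provides a nearly orthonormal set of approximate eigenvectors, with no prescribed choice of basis.

We do not reach the quadratic size of the output. If $A$ is symmetric with condition number $N^{O(1)}$, then $U\Lambda^{-1}U^Tf$ solves $Av=f$ to high accuracy in $O(N^2)$ further operations. A smaller exponent in Corollary 4.5(i) would therefore also improve the bound of [15] for a single linear system.

The result is asymptotic. The words are long, the logarithmic factors have not been optimized, and no claim is made about practical speed. For $p<N$, a point in the gap must be supplied, and the factor $1/\Delta$ is worse than the factor $1/\sqrt\Delta$ of Chebyshev subspace iteration. The saving is in the dense linear algebra.

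## Appendix A. Some auxiliary lemmas.

LEMMA A.1. *Consider $n$ points of $[-1,1]$ at mutual distances at least $g$, where $0<g\le1$. The coefficient vector of each Lagrange polynomial has $1$-norm at most $(2/g)^{n-1}$. A polynomial of degree less than $n$ with a coefficient of modulus at least $1/2$ has modulus at least $(g/4)^n$ at one of the points.*

*Proof.* The first assertion follows from the product formula. If the second failed, interpolation would bound every coefficient by $n(2/g)^{n-1}(g/4)^n\le1/4$. □

LEMMA A.2. *Let $\mathcal Q\subset\mathbb R^L$ be a convex body, let $\mathcal E\subset\mathcal Q$ have positive measure, and let $P$ be a real polynomial of degree at most $k$. Then*
$$\sup_{\mathcal Q}|P|\le\big(4L\,|\mathcal Q|/|\mathcal E|\big)^k\sup_{\mathcal E}|P|.$$

*Proof.* This is the multivariate Remez inequality of [4]. □

LEMMA A.3. *Let $M,M'$ be real matrices of the same size with $r$ rows, and let $c$ be a unit vector with $Mc=0$. With $\Phi$ as in the proof of Lemma 3.2 and $W=(\eta^2I+MM^T)^{-1/2}$,*
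$$\max_{|t|\le1}\Phi(M+tM')\ge r^{-1}\|WM'c\|\,\Phi(M).$$

*Proof.* We may assume $WM'c\ne0$. Let $e=WM'c/\|WM'c\|$ and $Q(t)=W(M+tM',\ \eta I)$. Then
$$\det(Q(t)Q(t)^T)^{1/2}=\Phi(M+tM')/\Phi(M).$$
The rows of $Q(0)$ are orthonormal and orthogonal to $\tilde c^T=(c^T,0)$. Hence $Q_1=(I-ee^T)Q(0)+e\tilde c^T$ also has orthonormal rows. The ratio above is therefore at least $|f(t)|$, where $f(t)=\det(Q(t)Q_1^T)$ has degree at most $r$.

We have $Q(0)Q_1^T=I-ee^T$, whose adjugate is $ee^T$, and $Q_1^Te=\tilde c$. Thus $f'(0)=\|WM'c\|$. Bernstein's inequality $|f'(0)|\le r\max_{[-1,1]}|f|$ completes the proof. □

LEMMA A.4. *For a tame vector $v$, the vector $\Pi v$ is computed accurately with work $m\tau$.*

*Proof.* If $p=N$, then $\Pi=I$. Otherwise $|\theta_j|\ge\Delta/2$ for all $j$, and $\Pi$ belongs to the negative eigenvalues.

The Fejér mean of order $n$ of $\operatorname{sign}\cos\phi$ is a polynomial in $\cos\phi$ bounded by $1$. Its error is $O(1/(n\Delta))$ where $|\cos\phi|\ge\Delta/2$. Take $n$ a sufficiently large multiple of $1/\Delta$, multiply by $0.9$, and round the Chebyshev coefficients to $O(\ell)$ digits. This gives a polynomial $f$ with $|f|\le1$ and $|f-\operatorname{sign}|\le1/2$ on the spectrum. The Chebyshev recurrence applies $f(S)$ with $n$ products and error amplification $2^{O(\ell)}$.

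Put $t=(1-f)/2$. By Hoeffding's inequality,
$$\sum_{j>k/2}\binom kjt^j(1-t)^{k-j}$$
is within $e^{-k/8}$ of the indicator of the negative eigenvalues. As a polynomial in $t$, it has integer coefficients of modulus at most $3^k$. For $k=\tilde O(m)$ they are found in $O(k^2)$ operations, and Horner's rule gives the result. □

LEMMA A.5. *Let $B$ be symmetric positive definite, with $\|B\|,\|B^{-1}\|\le\kappa$ and at most $\nu$ nonzero entries of $O(\ell)$ digits. Suppose that upper and lower bounds for its spectrum are known, with ratio $\tilde O(1)$. Then $B$ and $B^{-1}$ satisfy Assumption 1.1(iii).*

*Proof.* The assertion on $B$ is clear. For $B^{-1}$ we use iterative refinement with exact residuals. Scale $B$ to an integer matrix. Truncate the right-hand side to $v=\sum_{k=0}^{b'}2^{-k}v_k$, where $b'=b+O(\ell)$ and the entries of $v_k$ lie in $\{0,\pm1\}$.

Starting from $r_{-1}=0$, find an integer vector $z_k$ within $1$ of $B^{-1}(2r_{k-1}+v_k)$ in every entry, and set $r_k=2r_{k-1}+v_k-Bz_k$. Then $\|r_k\|\le\sqrt N\|B\|$, so all these vectors have entries of $O(\ell)$ digits. Richardson's iteration finds each $z_k$ in $\tilde O(\nu)$ bit operations. Finally, $v-B\sum_k2^{-k}z_k=2^{-b'}r_{b'}$. □

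## Appendix B. Proof of Lemma 3.4.

By (3.3),
$$(HV)_j=R_jJ\sum_k\frac{R_k^*V_k}{j+k}.$$
A submatrix with at most $n$ block rows and columns is thus applied with $O(n)$ products of matrices of order $O(s)$ and $O(n^2s^2)$ further operations. This proves the first assertion.

Now let $H$ be positive definite. Multiplying (3.3) on both sides by $H^{-1}$ shows that $\hat R=H^{-1}R$ generates $H^{-1}$. It therefore suffices to compute $\hat R$.

Divide the block indices into two halves, now denoted by $1$ and $2$. Multiply (3.3) on the left by $(-H_{21}H_{11}^{-1},\ I)$ and on the right by the adjoint of this matrix. We find that $R'=R_2-H_{21}H_{11}^{-1}R_1$ generates the Schur complement $H'$, with the second half of $\Omega$. We can thus compute in turn
$$\hat R_1=H_{11}^{-1}R_1,\qquad R'=R_2-H_{21}\hat R_1,\qquad \hat R'=H'^{-1}R',\qquad \hat R=\begin{pmatrix}\hat R_1-H_{11}^{-1}H_{12}\hat R'\\ \hat R'\end{pmatrix}.$$
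The first and third steps are recursive calls. In the last step, $H_{11}^{-1}$ is applied through its generator $\hat R_1$. At the bottom of the recursion there are $m$ dense positive definite inversions of order $s$. The total is $O(ms^\omega\log 2m+m^2s^2)$ operations.

It remains to bound the word length. Let $\beta\ge2ms$ be a tame bound for $\|R\|$ and $\|H^{-1}\|$. Call *nominal* the values that occur in exact arithmetic. The nominal matrix of every call is a principal submatrix of $H$ or of a Schur complement of $H$, so its eigenvalues are at least $1/\beta$. Its generator consists of rows of $R$, or of $R_2-H_{21}H_{11}^{-1}R_1$ for some leading partition of the original matrix, so it has norm $\beta^{O(1)}$.

Hence there is $c_0=\beta^{O(1)}$, $c_0\ge2$, with the following property. The exact solution map of every call, and the two nonrecursive steps above, are $c_0$-Lipschitz within distance $1/c_0$ of their nominal arguments.

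Let $c=8c_0^3$. Suppose that every nonrecursive step, and every call at the bottom, is carried out with error at most $u$. We claim the following for a call of height $k$, provided that $u\le c^{-2k-1}$. If its input is within $c^{-k-1}$ of the nominal input, then its output is within $e_k=c^ku$ of the exact solution *for that input*.

The claim holds for $k=0$. For $k\ge1$, the first recursive call has error at most $e_{k-1}$. The input of the second call is then within $2c_0e_{k-1}$ of the value that exact arithmetic would produce from the given input. Its distance from the nominal value is at most
$$2c_0e_{k-1}+c_0^2c^{-k-1}\le c^{-k},$$
so the induction hypothesis applies again. By the Lipschitz bound for the exact solution map, the second output has total error at most $e_{k-1}+2c_0^2e_{k-1}\le3c_0^2e_{k-1}$. The arguments of the last step are within $1/c_0$ of their nominal values, and its error is at most $3c_0^3e_{k-1}+u\le e_k$. This proves the claim.

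The height is $O(\log 2m)$, so $b+O(\log\beta\log 2m)$ correct digits per step suffice. For the dense inversions we use the usual recursive $2\times2$ block formula. It also consists of two successive calls, on a leading block and on its Schur complement, joined by products. The same induction applies, with height $O(\log 2s)$; this is the logarithmic stability described in [8]. All word lengths are therefore $\tilde O(m)$. □
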